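# Grid Coresets: Tight Resolution Bounds for Relational k-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rk-means clusters the result of a join by rounding each attribute to $\kappa$ values and clustering the resulting weighted grid. With exact subroutines, its known guarantee is a factor of 9, however large $\kappa\ge k$ may be. This paper determines what a finer grid buys. For continuous and categorical attributes, the worst-case ratio of Rk-means is $1+\Theta((k/\kappa)^{1/3})$, and at $\kappa=k$ the constant 9 cannot be improved. The cube root comes from rounding each attribute *optimally*. We give a different rule, computed from the same marginals, that attains ratio $1+\varepsilon$ with $O(k/\varepsilon)$ values per attribute, where Rk-means needs $\Theta(k/\varepsilon^3)$. No deterministic attribute-wise rule can use asymptotically fewer. To preserve the cost of every set of $k$ centroids up to an offset, $\Theta(k/\varepsilon^2)$ values are necessary and sufficient. None of these bounds depends on the number of rows, the number of attributes, or the range of the data.

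## 1. Introduction

A data matrix defined by a join can be far larger than the database that stores it. The distribution of any single column, however, is cheap to compute, and so is the number of rows in a box. The Rk-means algorithm of Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich [3] is built from these two operations. It solves $\kappa$-means on each attribute, rounds the rows to the product of the solutions, and solves $k$-means on this *grid coreset*.

Suppose that an analyst clusters sales records by price, quantity and city, and wants a result within one percent of the optimum. The parameter under her control is $\kappa$. Curtin et al. prove a factor of 9 for $\kappa\ge k$, and they explore $\kappa<k$ as a way to save time. Their analysis promises nothing more if she raises $\kappa$. It is not even evident that some $\kappa$ works for all databases. A heavy-tailed price, or a city with many rare values, can have almost the same $\kappa$-means cost as $k$-means cost, so the rounding error need not become small.

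This paper asks how many values per attribute are needed for accuracy $\varepsilon$, and whether $\kappa$-means is the right way to choose them. For $k\ge2$ and small $\varepsilon$, the answers are as follows.

| Goal | Rk-means grid | Best deterministic attribute-wise grid |
|---|---|---|
| Find a $(1+\varepsilon)$-approximate solution | $\Theta(k/\varepsilon^3)$ | $\Theta(k/\varepsilon)$ |
| Preserve the cost of all solutions, up to an offset | $\Theta(k/\varepsilon^3)$ | $\Theta(k/\varepsilon^2)$ |

First, we show that Rk-means does converge to the optimum, uniformly over all inputs (Section 3). The rounding error may remain large, but it is nearly orthogonal to every good clustering. Second, we replace the rounding step by one that converges faster (Section 4). As a consequence, $\log_2(k/\varepsilon)+O(1)$ bits per entry, with one codebook per column and one offset, preserve the cost of every $k$-partition of any data matrix. Finally, we prove matching lower bounds in at most three dimensions, and show that the factor 9 is tight in the plane (Section 5). Constants are not optimized.

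## 2. Background and related work

### 2.1 Background on Rk-means

We view the weighted rows as a finite probability space, and the data as a random vector $X=(X_1,\dots,X_m)$. Each attribute $X_j$ is *continuous* (real-valued) or *categorical* (one-hot encoded). We write $|\cdot|$ for the Euclidean norm, $\langle X,Y\rangle=\mathbb E[X\cdot Y]$, $\|X\|^2=\langle X,X\rangle$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The objective is
$$L(X,D)=\mathbb E\min_{d\in D}|X-d|^2,\qquad \mathrm{OPT}_k(X)=\min_{|D|\le k}L(X,D).$$
A *$k$-partition* $Z$ divides the rows into at most $k$ clusters. Let $P_Z$ be the orthogonal projection that averages within clusters, and let $\operatorname{cost}(X,Z)=\|X-P_ZX\|^2$.

A *rounding with $\kappa$ levels* is a vector $Q=(Q_1,\dots,Q_m)$ in which $Q_j$ is a function of $X_j$ taking at most $\kappa$ values. The distribution of $Q$ is the grid coreset. Throughout, $R=X-Q$.

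We consider Rk-means as implemented in [3], with one subspace per attribute. There $Q_j$ is the nearest centroid in an optimal $\kappa$-means solution for $X_j$, and the output is a $\gamma$-approximate $k$-means solution for $Q$. We use two results from that paper.

* For $\kappa\ge k$, the approximation ratio is at most $(1+2\sqrt\gamma)^2$ [3, Proposition 3.3(a)].
* For a categorical attribute, it is optimal to give the $\kappa-1$ heaviest categories their own clusters and to merge the rest [3, Theorem 4.4]. Rk-means uses this solution.

### 2.2 Coresets for clustering

The exponential grid of Har-Peled and Mazumdar [12], applied to each continuous attribute of $n$ equally weighted rows, achieves accuracy $\varepsilon$ with $O(k\varepsilon^{-1}\log n)$ levels. This is the best resolution bound we know to follow from earlier work. It makes $\|R\|$ small, which cannot be done with a number of levels independent of $n$.

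Har-Peled and Kushal [11] removed the dependence on $n$ for points on a line by using intervals of equal cost. They use the fact that nearest-centroid assignment splits only $O(k)$ intervals. In our setting the other attributes influence the assignment, so every interval may be split. Our rule in Section 4 starts from their equal-cost idea but needs a different notion of cost.

Coresets with an additive offset are due to Feldman, Schmidt and Sohler [8], who retain $O(k/\varepsilon^2)$ singular directions. Cohen et al. [2] showed that $O(k/\varepsilon)$ directions preserve partition costs. The right column of our table is an analogue for levels, and our categorical bound is a spectral argument of the same kind.

### 2.3 Other related work

Products of local solutions were used before Rk-means by Ding, Liu, Huang and Li [4], who obtained constant ratios for vertically partitioned data. The grid is also a product quantizer. Clustering after such quantization has been evaluated empirically [13, 14].

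Later relational algorithms use other summaries. Moseley et al. [15] implement $k$-means++. Esmailpour and Sintos [5] obtain ratio $(1+\varepsilon)\gamma$ for a fixed number of continuous attributes, and give faster randomized algorithms in [6]. These methods choose their cells from the joint distribution, so they do not address the resolution of a grid chosen from marginals.

## 3. Rk-means with a finer grid

We begin with two properties that can be checked one attribute at a time.

**Definition 3.1.** A rounding *preserves partitions within $\varepsilon$* if there is $\Delta\ge0$ such that every $k$-partition $Z$ satisfies
$$|\operatorname{cost}(X,Z)-\operatorname{cost}(Q,Z)-\Delta|\le\varepsilon\operatorname{cost}(X,Z),\qquad \|P_ZR\|^2\le\varepsilon\operatorname{cost}(X,Z).$$
It *preserves assignments within $\varepsilon$* if there is $\Delta\ge0$ such that every random vector $Y$ with at most $k$ values satisfies
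$$\big|\,\|X-Y\|^2-\|Q-Y\|^2-\Delta\,\big|\le\varepsilon\|X-Y\|^2.$$

Here $Z$ and $Y$ may depend on the row arbitrarily. All squared norms are sums over attributes. Hence, if either property holds for each attribute, it holds for $X$ with the same $\varepsilon$ and the sum of the offsets.

**Lemma 3.2.** *Let $0<\varepsilon<1$.*

(a) *If $Q$ preserves partitions within $\varepsilon$, it preserves assignments within $2\varepsilon+\sqrt\varepsilon$.*

(b) *If $Q$ preserves assignments within $\varepsilon$, then*
$$|L(X,D)-L(Q,D)-\Delta|\le\varepsilon L(X,D)\qquad\text{whenever }|D|\le k. \tag{1}$$
*In particular, a $\gamma$-approximate solution for $Q$ has ratio at most $\gamma(1+\varepsilon)/(1-\varepsilon)$ for $X$.*

(c) *If $Q$ preserves partitions within $\varepsilon$, the cluster means of a $\gamma$-approximate partition of $Q$ have ratio at most $\gamma(1+\varepsilon)^2/(1-\varepsilon)$ for $X$.*

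*Proof.* (a) Let $Z$ group the rows by their value of $Y$. Then
$$\|X-Y\|^2=\operatorname{cost}(X,Z)+\|P_ZX-Y\|^2,$$
and likewise for $Q$. The error is therefore at most
$$\varepsilon\operatorname{cost}(X,Z)+\|P_ZR\|^2+2\|P_ZR\|\,\|P_ZX-Y\|.$$
Now use $2\sqrt{\operatorname{cost}(X,Z)}\,\|P_ZX-Y\|\le\|X-Y\|^2$.

(b) Minimize over $D$-valued $Y$ to obtain (1). The ratio follows because $\Delta\le\gamma\Delta$.

(c) Let $Z$ be the given partition and let $Z^*$ be optimal for $X$. Then
$$(1-\varepsilon)\operatorname{cost}(X,Z)\le\gamma\big(\operatorname{cost}(Q,Z^*)+\Delta\big)\le\gamma(1+\varepsilon)\mathrm{OPT}_k(X).$$
The returned means cost at most $\|X-P_ZQ\|^2=\operatorname{cost}(X,Z)+\|P_ZR\|^2\le(1+\varepsilon)\operatorname{cost}(X,Z)$. ∎

**Continuous variables.** Rounding is harmful where a row can choose between two well-separated centroids. The next function measures where this is possible. For $D=\{y_1<\dots<y_\ell\}\subset\mathbb R$, define the *gap density*
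$$g_D(z)=\sum_{i<\ell}\frac{y_{i+1}-y_i}{\max(|z-y_i|,|z-y_{i+1}|)^2}.$$

**Lemma 3.3.** *We have $\int g_D=4(\ell-1)$. If $y,y'\in D$ are both within distance $M$ of $z$, then $|y-y'|\le M^2g_D(z)$.*

*Proof.* A gap of length $h$ with midpoint $c$ contributes $h/(|z-c|+h/2)^2$, which has integral 4. For the second claim, all points of $D$ between $y$ and $y'$ are within $M$ of $z$. Sum over the gaps between them. ∎

**Proposition 3.4.** *For a continuous attribute and $\kappa\ge k$, optimal $\kappa$-means rounding preserves assignments within $20\,\big(k/(\kappa-k+1)\big)^{1/3}$.*

*Proof.* On the line, $\mathrm{OPT}_j$ is convex in $j$. This is known [1, 10], and here is a short argument. Merge optimal lists of $j-1$ and $j+1$ centroids in sorted order, and deal them alternately into two lists of $j$. The two nearest centroids of any point can be chosen consecutive, so they go to different lists. Thus $2\,\mathrm{OPT}_j\le\mathrm{OPT}_{j-1}+\mathrm{OPT}_{j+1}$.

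Fix $Y$ with value set $D$, where $|D|\le k$, and put $\Lambda=\|X-Y\|^2\ge\mathrm{OPT}_k$. Convexity gives
$$\theta:=\mathrm{OPT}_\kappa-\mathrm{OPT}_{\kappa+1}\le\Lambda/(\kappa-k+1).$$
Adding one level at any location $z$ saves at most $\theta$, so
$$\mathbb E\big(R^2-(X-z)^2\big)_+\le\theta\qquad\text{for all }z\in\mathbb R. \tag{2}$$

Let $Y_0$ be a point of $D$ nearest to $Q$, chosen as a function of $Q$. Put $W=|Y-Y_0|$ and $M=|X-Y|+3|R|$. Both $Y$ and $Y_0$ lie within $|X-Y|+|R|$ of $Q$. Since $\|R\|^2=\mathrm{OPT}_\kappa\le\Lambda$, we obtain $\|W\|,\|M\|\le4\sqrt\Lambda$.

If $|z-X|\le|R|$, then $Y$ and $Y_0$ lie within $M$ of $z$, so $g_D(z)\ge W/M^2$. Integrate (2) against $g_D(z)\,dz$. Using $\int(R^2-z^2)_+\,dz=\frac43|R|^3$, we get
$$\mathbb E\big[|R|^3W/M^2\big]\le3k\theta,$$
where rows with $M=0$ contribute zero.

Each level is the mean of the rows rounded to it, so $\mathbb E[R\mid Q]=0$ and $\langle R,Y_0\rangle=0$. Hölder's inequality now yields
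$$|\langle R,Y\rangle|\le\mathbb E\big[|R|W\big]\le\Big(\mathbb E\frac{|R|^3W}{M^2}\Big)^{1/3}\big(\mathbb E[WM]\big)^{2/3}\le(3k\theta)^{1/3}(16\Lambda)^{2/3}.$$
This is at most $10\,(k/(\kappa-k+1))^{1/3}\Lambda$. Finally,
$$\|X-Y\|^2=\|Q-Y\|^2+\|R\|^2-2\langle R,Y\rangle,$$
so we may take $\Delta=\|R\|^2$. ∎

**Categorical variables.** For these attributes the rounding of [3] converges faster.

**Proposition 3.5.** *For a categorical attribute and $\kappa>k$, the Rk-means rounding preserves partitions within $(k+2)/(\kappa-k)$.*

*Proof.* Let the category weights be $p_1\ge p_2\ge\cdots$. We may assume there are more than $\kappa$ categories, since otherwise $R=0$. Call category $e$ *light* if $e\ge\kappa$. Let $p$ be the total light weight and $\mu$ the light centroid, so that $\mu_e=p_e/p$ for light $e$. Then $R=X-\mu$ on light rows and $R=0$ elsewhere. With $\Delta=\|R\|^2=\|X\|^2-\|Q\|^2$,
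$$\operatorname{cost}(X,Z)-\operatorname{cost}(Q,Z)-\Delta=-2\langle R,P_ZQ\rangle-\|P_ZR\|^2.$$

Every unit vector $a$ satisfies $\mathbb E(a\cdot R)^2\le\sum_{e\ge\kappa}p_ea_e^2\le p_\kappa$. By Cauchy–Schwarz, every cluster $A$ then has $|\mathbb E[R;A]|^2/\Pr(A)\le p_\kappa$. Hence $\|P_ZR\|^2\le kp_\kappa$.

On the light coordinates, $P_ZQ$ equals $\mu$ times a number in $[0,1]$. A row of light category $e$ has $R\cdot\mu=\mu_e-|\mu|^2$, and both terms lie in $[0,p_\kappa/p]$. Hence $|\langle R,P_ZQ\rangle|\le p_\kappa$.

The form of the optimal categorical solution gives
$$\operatorname{cost}(X,Z)\ge\mathrm{OPT}_k=\sum_{e\ge k}p_e-\frac{\sum_{e\ge k}p_e^2}{\sum_{e\ge k}p_e}\ge\sum_{e>k}p_e\ge(\kappa-k)p_\kappa,$$
which completes the proof. ∎

When $\kappa/k$ exceeds a large constant, the next theorem follows from the two propositions and Lemma 3.2(a, b). For bounded $\kappa/k$, the ratio follows from $(1+2\sqrt\gamma)^2\le9\gamma$.

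**Theorem 3.6.** *For every $\kappa\ge k$, Rk-means has approximation ratio $\gamma\,\big(1+O((k/\kappa)^{1/3})\big)$. For $0<\varepsilon<1$, its grid satisfies (1) with $\kappa=O(k/\varepsilon^3)$ levels. The implied constants are absolute.*

## 4. Choosing a better grid

Optimal $\kappa$-means rounding can spend most of its levels on a long tail, although $k$ centroids can exploit only a few scales of that tail. We now distribute the levels differently. Categorical attributes are rounded as before.

### 4.1 Continuous variables

Let $C$ be an optimal $k$-means solution for a continuous attribute $X$. Let $S$ be the centroid nearest to $X$, with ties broken consistently. Put $\delta=|X-S|$ and $V=\mathbb E\delta^2$. If $V=0$, take $Q=X$. Otherwise, spread the cost of each row uniformly over an interval around its centroid:
$$f(z)=\mathbb E\big[\delta\,;\ |z-S|\le4\delta\big],\qquad \int f=8V.$$
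This density is modeled on the zero-bias transform of Goldstein and Reinert [9]. Combine it with the gap density by setting $\psi=f/V+g_C/k$, so that $\int\psi\le12$.

> **Algorithm 1.** Rounding a continuous attribute to $\kappa>k$ levels
>
> 1. Compute $C$ and $\psi$ from the marginal, and set $\tau=12/(\kappa-k)$.
> 2. For each $c\in C$ and each side of $c$, set $q=c$. Visit the values $x$ assigned to $c$ on that side, in order of increasing distance from $c$.
> 3. At each $x$, if the integral of $\psi$ between $q$ and $x$ exceeds $\tau$, set $q=x$. Round $x$ to the current $q$.

Each new level accounts for an interval of $\psi$-mass greater than $\tau$. These intervals have disjoint interiors, so there are at most $\kappa$ levels in total.

Let $I$ denote the segment between $Q$ and $X$, and now put $\theta=\tau V$ and $\eta=\tau k$. By construction, $Q$ lies between $S$ and $X$, and
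$$\int_If\le\theta,\qquad\int_Ig_C\le\eta. \tag{3}$$
The segment $I$ has length $|R|$ and lies within distance $\delta$ of $S$. Lemma 3.3 therefore gives
$$|R|\,|c-c'|\le\eta\big(\delta+\max(|S-c|,|S-c'|)\big)^2\qquad\text{for all }c,c'\in C. \tag{4}$$

### 4.2 Approximation analysis

The main estimate concerns a single, arbitrary cluster.

**Lemma 4.1.** *Let $A$ be a nonempty set of rows, let $s\in C$, and put $U=|S-s|+\delta$. Then*
$$\frac{\mathbb E[|R|;A]\ \mathbb E[U;A]}{\Pr(A)}\le3\theta+8\eta\,\mathbb E[U^2;A].$$

*Proof.* Draw two independent rows, and mark the variables of the second with a prime. The numerator is the integral over $A\times A$ of
$$|R|\,|S'-s|+|R|\,\delta'.$$
By (4) for the pair $s,S'$, the first term is at most $\eta(U+U')^2$. If $\delta'\le|S-S'|$, then (4) for the pair $S,S'$ gives the same bound for the second term. Together these contribute at most $8\eta\Pr(A)\,\mathbb E[U^2;A]$.

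It remains to integrate $|R|\delta'$ over the pairs with $|S-S'|<\delta'$. We distinguish two cases.

*Case $\delta\le\delta'$.* Fix the first row, and let $B$ be the set of second rows in this case. Every $z\in I$ is within $2\delta'$ of $S'$ on $B$, so $f(z)\ge\mathbb E'[\delta';B]$. By (3), $|R|\,\mathbb E'[\delta';B]\le\theta$. Integrating over the first row gives at most $\theta\Pr(A)$.

*Case $\delta>\delta'$.* Fix the second row, and note that $\delta'>0$. For $\rho=2^i\delta'$ with $i\ge0$, let $B_\rho$ be the set of rows with $|S-S'|<\delta'$ and $\rho<\delta\le2\rho$. The segment $I$ of any row in $B_\rho$ lies within $2\rho+2\delta'\le4\rho$ of the centroid of every row in $B_\rho$. Thus $f\ge\rho\Pr(B_\rho)$ on that segment, and (3) gives $\mathbb E[|R|;B_\rho]\le\theta/\rho$. Multiplying by $\delta'$ and summing over $i$ gives at most $2\theta$. Integrating over the second row gives at most $2\theta\Pr(A)$. ∎

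**Proposition 4.2.** *Algorithm 1 preserves partitions within $3312\,k/(\kappa-k)$.*

*Proof.* Put $\Delta_A=\mathbb E[\delta^2-(Q-S)^2;A]\ge0$, and let $\Delta$ be this quantity for the set of all rows. Write $\operatorname{cost}_A$ for the contribution of cluster $A$. For any $s\in C$,
$$\operatorname{cost}_A(X)=\mathbb E[(X-s)^2;A]-\frac{\mathbb E[X-s;A]^2}{\Pr(A)}.$$
Subtracting the same identity for $Q$ gives
$$\operatorname{cost}_A(X)-\operatorname{cost}_A(Q)-\Delta_A=2\,\mathbb E[R(S-s);A]-\frac{\mathbb E[R;A]\ \mathbb E[X+Q-2s;A]}{\Pr(A)}.$$
By (4), $|R(S-s)|\le\eta U^2$. Also $|X-s|$, $|Q-s|$ and $|R|$ are all at most $U$. By Lemma 4.1, the last display is at most
$$6\theta+18\eta\,\mathbb E[U^2;A]$$
in absolute value. The same bound holds for $\mathbb E[R;A]^2/\Pr(A)$, the contribution of $A$ to $\|P_ZR\|^2$.

If $s$ is the centroid of a random row of $A$, then $\mathbb E[(S-s)^2;A]$ has mean $2\operatorname{cost}_A(S)$. For each cluster, fix an $s$ that does no worse. Let $\Lambda=\operatorname{cost}(X,Z)\ge V$. The triangle inequality gives $\sqrt{\operatorname{cost}(S,Z)}\le\sqrt\Lambda+\sqrt V\le2\sqrt\Lambda$, and hence
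$$\sum_A\mathbb E[U^2;A]\le\big(\sqrt{2\operatorname{cost}(S,Z)}+\sqrt V\big)^2\le15\Lambda.$$
Both errors in Definition 3.1 are therefore at most $6k\theta+270\eta\Lambda\le276\,k\tau\Lambda$. ∎

Propositions 3.5 and 4.2, together with Lemma 3.2, give the following theorem.

**Theorem 4.3.** *Round continuous attributes by Algorithm 1 and categorical attributes as in Rk-means. Let $0<\varepsilon<1$.*

(a) *With $\kappa=O(k/\varepsilon)$, the grid preserves partitions within $\varepsilon$, and the cluster means of any $\gamma$-approximate partition of the grid have ratio at most $(1+\varepsilon)\gamma$ for $X$.*

(b) *With $\kappa=O(k/\varepsilon^2)$, the grid satisfies (1).*

### 4.3 Runtime analysis

Fix a query with fractional hypertree width $\mathrm{fhtw}$, over relations of size at most $N$. As in [3], the marginals take time $\tilde O(N^{\mathrm{fhtw}})$ and the grid weights take time $\tilde O(\kappa^mN^{\mathrm{fhtw}})$. After sorting, one-dimensional $k$-means takes $O(kN)$ arithmetic operations [10]. Algorithm 1 takes $\tilde O(kN)$ more, because $f$ is a step function and each term of $g_C$ has a piecewise rational antiderivative.

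The grid of Theorem 4.3(a) is thus built deterministically in time $\tilde O((k/\varepsilon)^mN^{\mathrm{fhtw}})$. For constant $\varepsilon$, the deterministic construction in [5] takes time $\tilde O(k^{2m+2}N^{\mathrm{fhtw}})$, although it produces a coreset with only $\tilde O(k^2)$ points. The randomized construction in [6] is faster than both.

## 5. Lower bounds

In this section $\kappa\ge k\ge2$, and Rk-means uses exact subroutines. We do not normalize weights, since doing so changes no ratio. When the instance is clear, we write $L(D)$ for the cost of $D$.

### 5.1 The factor 9

The cost of a cluster of $j$ unit-weight points is $1/j$ times the sum of their pairwise squared distances. This implies the following observation.

($\star$) If $p$ points have weights at least 1 and pairwise distances at least $h$, every $k$-partition costs at least $(p-k)h^2/2$. Equality requires $k$ nonempty clusters, with all distances inside clusters equal to $h$.

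**Proposition 5.1.** *For $r\ge2$ and $\kappa=k=4r+2$, there are $8r$ unit-weight points in the plane on which Rk-means has ratio at least $(9r-7)/(r+17)=9-O(1/k)$.*

*Proof.* Let $H=100r$. Let $t$ range over $2$, $8r-2$, and the odd integers from $5$ to $8r-5$.

* If $t\equiv\pm3\pmod 8$, include $(t,t+H)$ and $(t+H,t)$. These points lie on two *short lines*.
* Otherwise, include $(t,t)$ and $(t+H,t+H)$. These points lie on two *long lines*.

Add the four isolated points $\{2H,3H\}^2$.

Each attribute has $8r-2$ distinct values. By ($\star$) with $h=2$, its unique optimal clustering has the pairs $\{5,7\},\{9,11\},\dots,\{8r-7,8r-5\}$, their translates by $H$, and singletons elsewhere. After rounding, each long line has points at $t=2,6,\dots,8r-2$, and each short line has points at $t=6,10,\dots,8r-6$.

Apply ($\star$) again with $h=4\sqrt2$. The unique optimal clustering of the rounded points keeps the isolated points apart and perfectly matches neighbors on each line. The centroids are at $t=4,12,\dots,8r-4$ on long lines, and at $t=8,16,\dots,8r-8$ on short lines. Each original point with odd $t$ then pays 18, and the four with even $t$ pay 8 each. The total is $144r-112$.

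Now exchange the two patterns of centroids between long and short lines. Each point with odd $t$ pays 2, and the four with even $t$ pay 72 each. Hence the optimum is at most $16r+272$. ∎

Observation ($\star$) also shows why Theorem 3.6 concerns single attributes. Treat the $2\kappa$ points $(e_i,\pm\frac12)\in\mathbb R^{\kappa+1}$ as one subspace. Optimal $\kappa$-means erases the last coordinate, and the output costs $\frac54-k/\kappa$ per point. Splitting on the last coordinate costs less than 1 per point.

### 5.2 Instances with two competing solutions

Fix $\lambda=10^{-3}$. Let $(\xi,\sigma)$ be a finitely supported random pair with $0<|\xi|\le\lambda$ and $|\sigma|\le\lambda$, where $\xi$ has a symmetric distribution. Draw $u,v\in\{-1,1\}$ according to
$$\Pr(u,v\mid\xi,\sigma)=\frac14\Big(1+\operatorname{sgn}(\xi)\,\frac{u+v}2+\sigma\,\frac{u-v}2\Big). \tag{5}$$
We call the distribution of $(\xi,u,v)$ a *gadget*. Let $F_u$ and $F_v$ be the costs of splitting it in two by $u$ and by $v$. Both are at most $1+\lambda^2$, and negating $\sigma$ exchanges them. Since $u$ is binary,
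$$F_u=\operatorname{Var}\xi+\operatorname{Var}v-\frac{\operatorname{Cov}(\xi,u)^2+\operatorname{Cov}(u,v)^2}{\operatorname{Var}u},$$
and symmetrically for $F_v$. From (5), $\operatorname{Var}u=\operatorname{Var}v=1-(\mathbb E\sigma)^2/4$, and the covariances of $\xi$ with $u$ and $v$ are $(\mathbb E|\xi|\pm\mathbb E[\sigma\xi])/2$. Therefore
$$F_v-F_u=\frac{\mathbb E|\xi|\ \mathbb E[\sigma\xi]}{\operatorname{Var}u}. \tag{6}$$

Let $K=\lfloor k/2\rfloor\ge k/3$, and let $H$ be sufficiently large in terms of $k$ and $\kappa$. An *assembly* consists of $K$ gadgets of weight 1, the $i$-th translated to the site $(iH,0,0)$. If $k$ is odd, it also has a *spare point* $(0,1,1)$ of weight 1, whose site is the origin. Its optimal cost is at most $\sum_i\min(F^i_u,F^i_v)$. Put $F^i_*=1.01$.

**Lemma 5.2.** *Every nonempty list $D$ of at most $k$ centroids determines types $\pi_1,\dots,\pi_K\in\{u,v,*\}$ such that, on every assembly,*
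$$L(D)\ge\sum_iF^i_{\pi_i}+\tfrac34(k-|D|).$$

*Proof.* If some site has no centroid within $H/4$, the cost exceeds $2k$, and all types may be $*$. Otherwise each gadget, and the spare point if present, is served by the centroids at distance less than $H/2$ from its site. These groups of centroids are disjoint. It suffices to show that a gadget with $j$ such centroids costs at least $F_\pi+\frac34(2-j)$, where $\pi$ depends only on the centroids.

Translate the site to the origin. Let $L_0$ be the cost of these centroids on the uniform distribution over $\{0\}\times\{-1,1\}^2$. In a gadget, each pair $(u,v)$ has weight at least $(1-\lambda)/4$, and $|\xi|\le\lambda$. Its cost is therefore at least
$$(1-\lambda)L_0-2\lambda\sqrt{L_0}\ge(1-2\lambda)L_0-\lambda.$$
We have $L_0\ge2$ for $j=1$ and $L_0\ge\frac12$ for $j=3$. So type $*$ works in these cases. It also works if $j\ge4$, or if $j=2$ and $L_0\ge1.02$.

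Suppose $j=2$ and $L_0<1.02$. Splitting the square by $u$ or by $v$ costs 1, and every other 2-partition costs at least $4/3$. So the centroids split it by $u$ or by $v$, and each lies within $0.2$ of the mean of its side. Every gadget point is then within $\sqrt{1+\lambda^2}+0.2$ of the centroid on its side, and at least $\sqrt5-0.2$ from the other. Thus the centroids split every gadget by that same attribute, which we take as the type. ∎

### 5.3 The cube root

In the next instance, a long tail absorbs most of the levels. The detail that is lost in the gadgets is what decides between $u$ and $v$.

**Proposition 5.3.** *For all $\kappa\ge k\ge2$, there is a weighted instance in $\mathbb R^3$ on which Rk-means has ratio $1+\Omega((k/\kappa)^{1/3})$, however ties are broken.*

*Proof.* **Construction.** Put $r=\lfloor(\kappa/k)^{1/3}\rfloor$ and $b=\lambda/(6r)$. Choose $q$ uniformly from $\{\pm5b,\pm10b,\dots,\pm5rb\}$, and let $\xi=q\pm b$ with an independent uniform sign. We call $q-b$ and $q+b$ *twins*. Each value of $\xi$ has weight $w=1/(4r)$. Let
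$$h=\mathbb E|\xi|=\mathbb E|q|=\tfrac52b(r+1)\ge\tfrac5{12}\lambda,\qquad \sigma=\frac\lambda2\Big(\operatorname{sgn}(\xi-q)-\frac b{2h}\operatorname{sgn}q\Big).$$
Then $\mathbb E\sigma=0$, $\mathbb E[\sigma\xi]=\lambda b/4$ and $\mathbb E[\sigma q]=-\lambda b/4$. Write $F$ for the costs of the gadget defined by $(\xi,\sigma)$, and $\tilde F$ for those of the gadget defined by $(q,\sigma)$. By (6),
$$F_v-F_u=\tilde F_u-\tilde F_v=h\lambda b/4. \tag{7}$$

Assemble $K$ copies of the first gadget. Put $\beta=4wb^2$. For $i=1,\dots,\kappa$, add a *tail point* $(T^i,1,1)$ of weight $\beta T^{-2i}$. The binary attributes $u$ and $v$ are unchanged by rounding.

Consider any sequence of executions with $T\to\infty$. Pass to a subsequence along which every centroid $d$, in both stages, converges or tends to infinity, and every ratio $|d|/T^i$ has a limit in $[0,\infty]$. Say that $d$ *covers* $i$ if this limit is finite and nonzero. A convergent centroid covers no index, and a divergent one covers at most one.

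We use the following consequence. Suppose a point has weight $\beta T^{-2i}$ and norm $(a+o(1))T^i$. If no centroid covers $i$, the point pays at least $\beta a^2-o(1)$. If some centroid converges, it pays at most $\beta a^2+o(1)$. In each stage the optimal cost stays bounded, so at least one centroid converges.

**Rounding the first attribute.** Let $G^*$ consist of the translated twin midpoints, together with the spare value if present. Then $|G^*|\le rk\le\kappa$. Let $L_1$ denote cost on the first marginal of the assembly. We claim that $G^*$ is the unique list minimizing $L_1(G)+\beta|G|$.

Twins are at distance $2b$, and all other pairs of values are at distance at least $3b$. A cluster of $j$ gadget values therefore costs at least $wb^2j(j^2-1)/3$. After adding $\beta=4wb^2$, its cost is at least $3wb^2j$. Equality holds only for two twins served at their midpoint. Since $H$ is large, a minimizer gives the spare value a cluster of its own. Summing over clusters proves the claim.

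Let $G$ list the limits of the convergent levels. At least $|G|$ of the $\kappa$ tail indices are uncovered, so the optimal $\kappa$-means cost is at least $L_1(G)+\beta|G|-o(1)$. Using $G^*$ and placing the remaining levels on tail values costs at most $L_1(G^*)+\beta|G^*|$. Hence $G=G^*$, and the rounded assembly converges to the assembly of gadgets defined by $(q,\sigma)$.

The level $z_i$ nearest to $T^i$ satisfies $|z_i-T^i|\le T^i+O(1)$. Passing to a further subsequence, $z_i/T^i\to a_i\in[0,2]$.

**Clustering the grid.** Suppose that $e$ output centroids diverge, and let $\pi_i$ be the types determined by the limits of the others. By Lemma 5.2, the output's cost on the grid is at least
$$\sum_{i\le K}\tilde F_{\pi_i}+\tfrac34e+\beta\sum_{i\le\kappa}a_i^2-4\beta e-o(1).$$
Splitting every gadget by $v$ costs at most $K\tilde F_v+\beta\sum_ia_i^2+o(1)$. Since $\tilde F_v<\tilde F_u<1.01$ and $4\beta<\frac34$, optimality forces $e=0$ and $\pi_i=v$ for all $i$.

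The types depend only on the centroids. On the original data, the output therefore costs at least $KF_v+\kappa\beta-o(1)$, while the optimum is at most $KF_u+\kappa\beta+o(1)$. Since $\kappa\le8kr^3$ and $\beta=\lambda^2/(36r^3)$, we have $KF_u+\kappa\beta\le k$. By (7), the ratio is at least
$$1+\frac{Kh\lambda b}{4k}-o(1)=1+\Omega(1/r).$$
The sequence of executions was arbitrary, so this bound holds for every execution once $T$ is large enough. ∎

### 5.4 Arbitrary attribute-wise grids

An *attribute-wise scheme with $\kappa$ levels* chooses a map $\phi_j$ from the values of attribute $j$ to $\kappa$ symbols, using only the marginal of that attribute. It then computes its output from all the marginals and the table of total weights of the tuples $(\phi_1(X_1),\dots,\phi_m(X_m))$. The scheme is deterministic. Its cells need not be intervals, and its running time is unrestricted.

**Proposition 5.4.** *Consider any attribute-wise scheme with $\kappa\ge k\ge2$ levels.*

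(a) *If it outputs $k$ centroids, its ratio is $1+\Omega(k/\kappa)$ on some instance in $\mathbb R^3$.*

(b) *Suppose it outputs a function $\hat L$, and every weighted instance in $\mathbb R^2$ admits an offset $\Delta\in\mathbb R$ with $|\hat L(D)+\Delta-L(D)|\le\varepsilon L(D)$ for all $|D|=k$. Then $\kappa\ge(k-1)/(100\varepsilon^2)$.*

*Proof.* (a) Put $r=\lceil\kappa/K\rceil\le4\kappa/k$. In each gadget let $\xi$ be uniform on $\{\pm\lambda(r+i)/(2r):1\le i\le r\}$. This fixes the first marginal of the assembly, and hence $\phi_1$. There are $2rK\ge2\kappa$ gadget values. We can therefore form at least $rK/2$ disjoint pairs of values such that the two members of each pair have the same symbol.

Give the gadgets independent uniform signs $s_i$. For a value $\xi$ in gadget $i$, call $s_i\xi$ its *score*. The scores of a pair within one gadget differ by at least $\lambda/(2r)$. For a pair in different gadgets, the expected absolute difference is $\max(|\xi|,|\xi'|)\ge\lambda/2$. Fix signs for which the absolute differences sum to at least $K\lambda/4$.

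In each pair, set $\sigma=\lambda$ on a member with the larger score and $\sigma=-\lambda$ on the other. Set $\sigma=0$ on unpaired values. Writing $\mathbb E_i$ for expectation in gadget $i$, we have
$$\sum_i\big|\mathbb E_i[\sigma\xi]\big|\ge\sum_is_i\,\mathbb E_i[\sigma\xi]\ge\frac{K\lambda^2}{8r}.$$
By (6), $\sum_i|F_u^i-F_v^i|\ge K\lambda^3/(16r)$.

The values of $\sigma$ sum to zero within each symbol. By (5), the assemblies defined by $\sigma$ and $-\sigma$ have the same marginals and the same table. They therefore receive the same output $D$. Both have optimum at most $B=\sum_i\min(F^i_u,F^i_v)\le2K$. By Lemma 5.2, the two costs of $D$ sum to at least
$$\sum_i(F^i_u+F^i_v)\ge2B+\frac{K\lambda^3}{16r}.$$
On one of the two assemblies, the ratio is at least $1+\lambda^3/(64r)$.

(b) Let the first attribute take the value $2^i$ with weight $4^{-i}$, for $1\le i\le2\kappa$. This fixes $\phi_1$. At least $\kappa$ values are not the smallest with their symbol. Choose $k-1$ of them, $x_1,\dots,x_{k-1}$, and let $x_j'\le x_j/2$ be the smallest value with the same symbol as $x_j$.

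We define the second attribute in two ways. In the first instance, it equals $jH$ on all the weight $x_j^{-2}$ at $x_j$. In the second, it equals $jH$ on a portion of weight $x_j^{-2}$ at $x'_j$. These portions can be disjoint because $\sum_{i'>i}4^{-i'}<4^{-i}$. On all remaining weight, the second attribute is zero. The two instances have the same marginals and table, so they receive the same $\hat L$.

Let
$$D_t=\{(0,0)\}\cup\{(tx_j,jH):1\le j<k\}.$$
For fixed $t$ and large $H$, each point uses the centroid that matches its second attribute. Both instances have $L(D_0)=2\kappa$. Take $t=\sqrt{\kappa/(k-1)}$. Then $L(D_t)=3\kappa-2t(k-1)$ in the first instance, while $3\kappa-t(k-1)\le L(D_t)\le3\kappa$ in the second.

In each instance the offset cancels, and $\hat L(D_t)-\hat L(D_0)$ estimates $L(D_t)-L(D_0)$ within $5\varepsilon\kappa$. Hence $t(k-1)\le10\varepsilon\kappa$, which is the claimed bound. ∎

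If a grid satisfies (1), its optimal solution has ratio at most $(1+\varepsilon)/(1-\varepsilon)$. Proposition 5.3 therefore gives both lower bounds in the Rk-means column of the table in Section 1. Combining this section with Theorems 3.6 and 4.3 proves the main result.

**Theorem 5.5.** *For weighted data with continuous and categorical attributes, the following hold uniformly over $\kappa\ge k\ge2$.*

(a) *The worst-case ratio of Rk-means with exact subroutines is $1+\Theta((k/\kappa)^{1/3})$. The supremum of its ratio over all $k$, with $\kappa=k$, is exactly 9.*

(b) *The best worst-case ratio of an attribute-wise scheme is $1+\Theta(k/\kappa)$.*

(c) *For sufficiently small $\varepsilon$, the number of levels needed to guarantee (1) is $\Theta(k/\varepsilon^3)$ for Rk-means and $\Theta(k/\varepsilon^2)$ for the best attribute-wise scheme.*

The instances in Propositions 5.3 and 5.4(b) use widely varying weights. Some such feature is unavoidable, because $O(k\varepsilon^{-1}\log n)$ levels suffice for continuous attributes with $n$ equally weighted rows. In contrast, Proposition 5.4(a) needs only $O(\kappa)$ equally weighted rows, counted with multiplicity.

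## 6. Conclusion

A grid chosen from marginals can support arbitrarily accurate $k$-means clustering, at a resolution that depends only on $k$ and the accuracy. Minimizing the rounding error of each attribute gives a cube-root rate, and a different placement of the levels gives the optimal linear rate. Our lower bounds cover deterministic schemes that record the weight of each cell. It remains open how much can be saved by randomizing the rounding, or by also recording the mean of each cell, which the same aggregate queries can supply.
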